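\documentclass[10pt,a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{defin}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\spc}{\mathcal{C}}
\DeclareMathOperator{\var}{var}
\newcommand{\Dto}{\overset{\mathcal{D}}{\longrightarrow}}
\newcommand{\Pto}{\overset{\mathrm{P}}{\longrightarrow}}
\newcommand{\cons}{\rightsquigarrow}

\title{\LARGE A short proof of the central limit theorem for random-weight sequential Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the central limit theorem of Rohrbach and Jack for sequential Monte Carlo with positive, unbiased random weights, under their second-moment assumptions.
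The weak law of large numbers is first strengthened to allow test functions that depend on the number of particles and converge in $L^1$.
In this form it controls the Taylor remainder of a characteristic function, so that one elementary identity carries both the weak law and the central limit theorem from each level to the next.
The proof needs no limit theorem for triangular arrays or martingales, no Lindeberg condition, and no truncation.
\end{abstract}

\section{Introduction}

A sequential Monte Carlo (SMC) method tracks a sequence of probability distributions with a population of particles, which are repeatedly moved, weighted, and resampled.
In some applications the weights cannot be evaluated and are replaced by unbiased estimates.
This happens in the filtering of diffusions \cite{fearnhead}, and in statistical physics, where the weights are ratios of partition functions.
Motivated by the latter, Rohrbach and Jack \cite[Theorem 3.2]{RJ} proved a central limit theorem (CLT) for a general random-weight algorithm.
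Their theorem allows arbitrary state spaces, unbounded weights, and unbounded test functions, and it assumes only second moments.

The proof in \cite{RJ} rests on a weak law and a CLT for conditionally independent triangular arrays, both quoted from \cite{CMR}.
Each is applied once to the mutation step and once to the selection step.
All four applications require three conditions to be verified, one of them by truncation.

Here we prove the same theorem from a single elementary lemma.
The idea is to choose a stronger induction hypothesis for the weak law: the particle average of $g_H$ converges whenever the functions $g_H$ converge in $L^1$, where $H$ is the number of particles.
The functions $H(e^{ig/H}-1)$ for $g\in L^1$ and $H(e^{if/\sqrt H}-1-if/\sqrt H)$ for $f\in L^2$ are such sequences.
The first of them reproduces the induction hypothesis on the next level, and the second gives the CLT.

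\subsection{Connections to previous work}

CLTs for SMC go back to Del Moral and Guionnet \cite{DMG}, and proofs by martingale methods are given in \cite{DM,ChanLai}.
Chopin \cite{Chopin} and K\"unsch \cite{Kunsch} argued by induction over the levels.
They split the error into a conditional mean and a conditionally centred sum, apply a triangular-array CLT to the sum, and recombine the two parts through characteristic functions.
The result of \cite{Chopin} assumes moments of order $2+\delta$; see also \cite[Section 4]{RJ} on its use of almost sure convergence.
Capp\'e, Moulines, and Ryd\'en \cite[Chapter 9]{CMR} and Douc and Moulines \cite{DoucMoulines} developed the inductive approach for general weighted samples under second-moment conditions, and theirs is the method used in \cite{RJ}.

Closest in technique to our argument are proofs that expand a conditional characteristic function directly, such as those for adaptive SMC in \cite{Beskos} and for stratified resampling in \cite{FlenghiJourdain}.
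These control the remainder through the boundedness of the test function.
Boundedness is also assumed in other recent treatments to keep the proofs short \cite{CrucinioJohansen}.

Several of our ingredients are borrowed.
The induction over levels is that of \cite{Chopin,Kunsch}.
Treating selection followed by mutation as one conditionally i.i.d.\ draw is standard for Feynman--Kac models \cite{DM}, and the random weight was made part of the particle state in \cite{fearnhead}.
The two Taylor expansions come from the textbook proofs of the weak law and the CLT for i.i.d.\ variables \cite{Feller}.
Our contribution is the induction hypothesis of Definition~\ref{def:cons}, an instance of the classical notion of continuous convergence, together with its use in Lemma~\ref{lem:sampling}.
To our knowledge this argument is new.

Section~\ref{sec:setup} describes the algorithm, and Section~\ref{sec:results} states the theorems and explains the strategy.
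Appendix~\ref{sec:proofs} contains the complete proofs.

\section{Structure of the SMC method}\label{sec:setup}

We work in the setting of \cite{RJ}, written in the notation of measures.
Thus $\mu(g)$ is the integral of $g$ with respect to $\mu$.
For a Markov kernel $k$, we write $kg$ for the function $x\mapsto\int k(x,\mathrm dy)g(y)$ and $\mu k$ for the measure $g\mapsto\mu(kg)$.
Test functions are deterministic, measurable, and finite-valued.

\subsection{Random weights}

Let $\pi_0,\dots,\pi_T$ be probability distributions on measurable spaces $\spc_0,\dots,\spc_T$.
For $t\ge1$, a Markov kernel $\bar k_t$ from $\spc_{t-1}$ to $\spc_t\times\R_{>0}$ produces a new position $c$ together with a weight $w$.
We denote their joint distribution under $\pi_{t-1}$ by $\tilde\pi_t=\pi_{t-1}\bar k_t$, and we regard functions of $c$ also as functions of $(c,w)$.
The weights are assumed to be unbiased up to a constant $z_t>0$: the normalised weight $V_t(c,w)=w/z_t$ satisfies
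\begin{equation}\label{eq:unbiased}
  \tilde\pi_t(V_t\phi)=\pi_t(\phi)\qquad\text{for all }\phi\in L^1(\pi_t).
\end{equation}
Non-random weights are the special case in which $w$ is a function of $c$.

\begin{alg}[Random-weight SMC]\label{alg:smc}
\normalfont
Draw $\hat C_0^{1,H},\dots,\hat C_0^{H,H}$ independently from $\pi_0$.
For $t=1,\dots,T$, perform the two steps below.
In each step, the draws for $j=1,\dots,H$ are independent given all earlier steps.
\begin{enumerate}
\item Mutation and correction: draw $(C_t^{j,H},W_t^{j,H})$ from $\bar k_t(\hat C_{t-1}^{j,H},\cdot)$.
\item Selection: draw $\hat C_t^{j,H}$ from $C_t^{1,H},\dots,C_t^{H,H}$ with probabilities proportional to the weights $W_t^{1,H},\dots,W_t^{H,H}$.
\end{enumerate}
\end{alg}

\subsection{Notation conventions}\label{sec:notation}

The algorithm defines the random probability measures
\begin{equation}
  \tilde\pi_t^H=\frac1H\sum_{j=1}^H\delta_{(C_t^{j,H},W_t^{j,H})},\qquad
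  \pi_t^H=\sum_{j=1}^H\frac{W_t^{j,H}}{\sum_{k=1}^HW_t^{k,H}}\,\delta_{C_t^{j,H}},\qquad
  \hat\pi_t^H=\frac1H\sum_{j=1}^H\delta_{\hat C_t^{j,H}},
\end{equation}
and we set $\pi_0^H=\pi_0$.
The estimators of $\pi_t(\phi)$ before and after resampling are $\pi_t^H(\phi)$ and $\hat\pi_t^H(\phi)$.
For $t\ge1$,
\begin{equation}\label{eq:ratio}
  \pi_t^H(\phi)=\tilde\pi_t^H(V_t\phi)\big/\tilde\pi_t^H(V_t).
\end{equation}

We say that $\nu^H$ is \emph{sampled from} a random probability measure $\mu^H$ if it is the empirical measure of $H$ points that are conditionally i.i.d.\ with law $\mu^H$, given a $\sigma$-algebra for which $\mu^H$ is measurable.
Given the weighted particles of one level, each new particle independently selects a parent and then moves.
Hence
\begin{equation}\label{eq:sampled}
  \hat\pi_t^H\text{ is sampled from }\pi_t^H\quad(t\ge0),\qquad
  \tilde\pi_t^H\text{ is sampled from }\pi_{t-1}^H\bar k_t\quad(t\ge1).
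\end{equation}

For $g\in L^1(\tilde\pi_t)$, the integral $\bar k_t|g|$ may be infinite on a $\pi_{t-1}$-null set, where we put $\bar k_tg=0$.
This is harmless, because $\pi_t(N)=0$ implies $\pi_t^H(N)=0$ almost surely (a.s.).
Indeed, this is trivial for $t=0$.
For $t\ge1$, \eqref{eq:unbiased} and $V_t>0$ show that $\bar k_t\mathbf 1_N$ vanishes $\pi_{t-1}$-almost everywhere, so by induction $\mathbb P(C_t^{j,H}\in N)=\E[\pi_{t-1}^H(\bar k_t\mathbf 1_N)]=0$.
Since $\pi_{t-1}^H$ is either $\pi_0$ or finitely supported, each $g\in L^1(\tilde\pi_t)$ is therefore a.s.\ integrable with respect to $\pi_{t-1}^H\bar k_t$.

Finally, we call $\phi\in L^1(\pi_t)$ \emph{centred} if $\pi_t(\phi)=0$, and we define $Q_t\phi=\bar k_t(V_t\phi)$.
By \eqref{eq:unbiased}, we have $\pi_{t-1}(Q_t\phi)=\pi_t(\phi)$, so $Q_t$ maps centred functions to centred functions.
All limits are taken as $H\to\infty$ with $t$ fixed, and $\mathcal N(0,0)$ is the point mass at zero.

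\section{Convergence results}\label{sec:results}

\subsection{Central limit theorem}

The following statements are Theorems 3.1 and 3.2 of \cite{RJ}, with unchanged assumptions and conclusions.

\begin{thm}[Convergence in Probability]\label{thm:wlln}
Let $1\le t\le T$ and $\phi\in L^1(\pi_t)$.
Then $\pi_t^H(\phi)\Pto\pi_t(\phi)$ and $\hat\pi_t^H(\phi)\Pto\pi_t(\phi)$.
\end{thm}

\begin{thm}[Central Limit Theorem]\label{thm:clt}
Define $A_0=L^2(\pi_0)$ and
\begin{equation}
  A_l=\big\{\phi\in L^2(\pi_l)\;\big|\;Q_l\phi\in A_{l-1},\ V_l\phi\in L^2(\tilde\pi_l)\big\},\qquad l\ge1.
\end{equation}
Let $1\le t\le T$, and suppose that $1\in A_l$ for all $l\le t$.
Then every $\phi\in A_t$ satisfies
\begin{align}
  \sqrt H\,\big\{\pi_t^H(\phi)-\pi_t(\phi)\big\}&\Dto\mathcal N(0,\Sigma_t(\phi)),\label{eq:clt1}\\
  \sqrt H\,\big\{\hat\pi_t^H(\phi)-\pi_t(\phi)\big\}&\Dto\mathcal N(0,\hat\Sigma_t(\phi)).\label{eq:clt2}
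\end{align}
The variances are given by $\hat\Sigma_0(\phi)=\var_{\pi_0}(\phi)$ and, for $t\ge1$,
\begin{align}
  \tilde\Sigma_t(\psi)&=\hat\Sigma_{t-1}(\bar k_t\psi)+\pi_{t-1}\big(\var_{\bar k_t}(\psi)\big),\nonumber\\
  \Sigma_t(\phi)&=\tilde\Sigma_t\big(V_t(\phi-\pi_t(\phi))\big),\label{eq:recursion}\\
  \hat\Sigma_t(\phi)&=\Sigma_t(\phi)+\var_{\pi_t}(\phi),\nonumber
\end{align}
where $\psi$ is a function of position and weight, and $\var_{\bar k_t}(\psi)=\bar k_t(\psi^2)-(\bar k_t\psi)^2$.
\end{thm}

Unrolling the recursion gives the closed form used in \cite{Chopin,RJ},
\begin{equation}\label{eq:closed}
  \Sigma_t(\phi)=\sum_{l=1}^t\tilde\pi_l\Big(\big[V_l\,Q_{l+1}\cdots Q_t(\phi-\pi_t(\phi))\big]^2\Big),
\end{equation}
where the empty product of operators is the identity.
Our proof shows that \eqref{eq:clt1} holds for every $\phi\in L^1(\pi_t)$ for which this sum is finite, without the assumption $1\in A_l$; see Appendix~\ref{sec:final}.

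\subsection{The role of the weak law in the CLT}

By \eqref{eq:sampled}, only one random operation needs to be analysed, namely the sampling of $\nu^H$ from $\mu^H$.
The characteristic function of $\sqrt H\,\nu^H(f)$ is exactly
\begin{equation}
  \E\bigg[\Big(1+\frac{iu\sqrt H\,\mu^H(f)+\mu^H(r_H)}{H}\Big)^{H}\bigg],
  \qquad r_H=H\Big(e^{iuf/\sqrt H}-1-\frac{iuf}{\sqrt H}\Big).
\end{equation}
The first term in the numerator is the error inherited from the previous step, and the second supplies the new variance.
Theorem~\ref{thm:wlln} does not apply directly to the second term, because $r_H$ depends on $H$.
However, $r_H$ converges in $L^1$ as soon as $f$ is square integrable.
We therefore prove the weak law for $L^1$-convergent sequences from the outset.
The stronger statement has a short proof, because it also controls the terms that arise in its own induction step.

\appendix

\section{Proofs}\label{sec:proofs}

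We use dominated convergence and two textbook facts about convergence in distribution.
The first is L\'evy's continuity theorem: $X_H\Dto X$ if $\E[e^{iuX_H}]\to\E[e^{iuX}]$ for all $u\in\R$.
The second is Slutsky's lemma: if $X_H\Dto X$ and $Y_H\Pto y$ for a constant $y$, then $F(X_H,Y_H)\Dto F(X,y)$ for every measurable $F$ that is continuous at all points $(x,y)$.

\subsection{Sampling from a random measure}

\begin{defin}[$L^1$-Consistency]\label{def:cons}
Let $\mu$ be a probability measure, and let $\mu^H$ be random probability measures on the same space, such that each $g\in L^1(\mu)$ is a.s.\ $\mu^H$-integrable.
We write $\mu^H\cons\mu$ if
\begin{equation}\label{eq:cons}
  \mu^H(g_H)\Pto\mu(g)\qquad\text{whenever }g_H\to g\text{ in }L^1(\mu).
\end{equation}
\end{defin}

Property \eqref{eq:cons} extends to complex functions by taking real and imaginary parts.
The integrability requirement is automatic for finitely supported measures, and it was checked for $\pi_{t-1}^H\bar k_t$ in Section~\ref{sec:notation}.

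\begin{lem}\label{lem:sampling}
Suppose that $\mu^H\cons\mu$ and that $\nu^H$ is sampled from $\mu^H$.
\begin{enumerate}[label=(\roman*)]
\item We have $\nu^H\cons\mu$.
\item If $f\in L^2(\mu)$ and $\sqrt H\,\mu^H(f)\Dto\mathcal N(0,s)$, then $\sqrt H\,\nu^H(f)\Dto\mathcal N(0,s+\mu(f^2))$.
\end{enumerate}
\end{lem}

\begin{proof}
For any real functions $h_H$, conditional independence gives
\begin{equation}\label{eq:identity}
  \E\big[e^{iH\nu^H(h_H)}\big]=\E\big[\mu^H(e^{ih_H})^H\big]=\E\big[(1+Z_H/H)^H\big],
  \qquad Z_H:=\mu^H\big(H(e^{ih_H}-1)\big).
\end{equation}
Suppose that $Z_H\Dto Z$.
Since $(Z_H)$ is tight and $(1+z/H)^H\to e^z$ uniformly on compact subsets of $\mathbb C$, we have $(1+Z_H/H)^H-e^{Z_H}\Pto0$, and so $(1+Z_H/H)^H\Dto e^Z$.
These variables equal $\mu^H(e^{ih_H})^H$ and have modulus at most one, so their expectations converge.
Thus
\begin{equation}\label{eq:limit}
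  Z_H\Dto Z\qquad\text{implies}\qquad\E\big[e^{iH\nu^H(h_H)}\big]\to\E[e^Z].
\end{equation}
We fix $u\in\R$ and apply this twice.

(i) Let $g_H\to g$ in $L^1(\mu)$, and take $h_H=ug_H/H$.
From $|e^{ix}-e^{iy}|\le|x-y|$ we get
\begin{equation}
  \big|H(e^{iug_H/H}-1)-iug\big|\le|u|\,|g_H-g|+\big|H(e^{iug/H}-1)-iug\big|.
\end{equation}
The last term tends to zero pointwise and is at most $2|ug|$.
Hence $H(e^{ih_H}-1)\to iug$ in $L^1(\mu)$, and $\mu^H\cons\mu$ gives $Z_H\Pto iu\mu(g)$.
By \eqref{eq:limit}, $\E[e^{iu\nu^H(g_H)}]\to e^{iu\mu(g)}$.
So $\nu^H(g_H)$ converges to the constant $\mu(g)$ in distribution, and therefore in probability.

(ii) Take $h_H=uf/\sqrt H$.
Then, almost surely,
\begin{equation}
  Z_H=iu\sqrt H\,\mu^H(f)+\mu^H(r_H),\qquad r_H=H\big(e^{ih_H}-1-ih_H\big).
\end{equation}
By Taylor's theorem, $r_H\to-u^2f^2/2$ pointwise and $|r_H|\le u^2f^2/2$, so the convergence holds in $L^1(\mu)$.
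Now $\mu^H\cons\mu$ and Slutsky's lemma give $Z_H\Dto iuG-u^2\mu(f^2)/2$, where $G\sim\mathcal N(0,s)$.
By \eqref{eq:limit},
\[
  \E\big[e^{iu\sqrt H\,\nu^H(f)}\big]\to\E\big[e^{iuG}\big]\,e^{-u^2\mu(f^2)/2}=e^{-u^2(s+\mu(f^2))/2}.\qedhere
\]
\end{proof}

\subsection{Convergence in probability and central limit theorem}

\begin{proof}[Proof of Theorem \ref{thm:wlln}]
Clearly $\pi_0^H=\pi_0\cons\pi_0$.
Assuming $\pi_{t-1}^H\cons\pi_{t-1}$, we obtain in turn
\begin{equation}\label{eq:chain}
  \pi_{t-1}^H\bar k_t\cons\tilde\pi_t,\qquad
  \tilde\pi_t^H\cons\tilde\pi_t,\qquad
  \pi_t^H\cons\pi_t,\qquad
  \hat\pi_t^H\cons\pi_t.
\end{equation}
The first statement holds because $g\mapsto\bar k_tg$ is a contraction from $L^1(\tilde\pi_t)$ to $L^1(\pi_{t-1})$.
The second follows from \eqref{eq:sampled} and Lemma~\ref{lem:sampling}(i).
For the third, let $g_H\to g$ in $L^1(\pi_t)$.
By \eqref{eq:unbiased}, $V_tg_H\to V_tg$ in $L^1(\tilde\pi_t)$.
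Hence $\tilde\pi_t^H(V_tg_H)\Pto\pi_t(g)$, and likewise $\tilde\pi_t^H(V_t)\Pto1$, so \eqref{eq:ratio} gives $\pi_t^H(g_H)\Pto\pi_t(g)$.
The fourth statement is Lemma~\ref{lem:sampling}(i) again.
By induction, \eqref{eq:chain} holds on every level, and the theorem is the case $g_H=\phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
The set $A_t$ is a linear space that contains the constants, and $\Sigma_t(\phi)$ and $\hat\Sigma_t(\phi)$ do not change when a constant is added to $\phi$.
We may therefore assume that $\phi$ is centred.
Put $\Sigma_0=0$, so that \eqref{eq:clt1} and the last line of \eqref{eq:recursion} also hold for $t=0$.

We prove \eqref{eq:clt1} by induction.
For $t\ge1$, the function $Q_t\phi$ is centred and belongs to $A_{t-1}$.
By \eqref{eq:recursion} and the law of total variance,
\begin{align}
  \Sigma_t(\phi)&=\Sigma_{t-1}(Q_t\phi)+\var_{\pi_{t-1}}\big(\bar k_t(V_t\phi)\big)+\pi_{t-1}\big(\var_{\bar k_t}(V_t\phi)\big)\nonumber\\
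  &=\Sigma_{t-1}(Q_t\phi)+\tilde\pi_t\big((V_t\phi)^2\big).\label{eq:onestep}
\end{align}
The induction hypothesis gives
\begin{equation}
  \sqrt H\,(\pi_{t-1}^H\bar k_t)(V_t\phi)=\sqrt H\,\pi_{t-1}^H(Q_t\phi)\Dto\mathcal N\big(0,\Sigma_{t-1}(Q_t\phi)\big).
\end{equation}
By \eqref{eq:sampled} and \eqref{eq:chain}, Lemma~\ref{lem:sampling}(ii) applies with $\mu^H=\pi_{t-1}^H\bar k_t$ and $f=V_t\phi\in L^2(\tilde\pi_t)$.
Together with \eqref{eq:onestep}, it yields $\sqrt H\,\tilde\pi_t^H(V_t\phi)\Dto\mathcal N(0,\Sigma_t(\phi))$.
Dividing by $\tilde\pi_t^H(V_t)\Pto1$ and using \eqref{eq:ratio} proves \eqref{eq:clt1}.

Finally, Lemma~\ref{lem:sampling}(ii) with $\mu^H=\pi_t^H$ and $f=\phi\in L^2(\pi_t)$ turns \eqref{eq:clt1} into \eqref{eq:clt2}, since $\Sigma_t(\phi)+\pi_t(\phi^2)=\hat\Sigma_t(\phi)$.
\end{proof}

\subsection{Final remarks}\label{sec:final}

The assumption $1\in A_l$ served only to centre $\phi$.
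For an arbitrary centred $\phi\in L^1(\pi_t)$, define $\Sigma_t(\phi)\in[0,\infty]$ by \eqref{eq:closed}.
Then $\Sigma_t(\phi)=\Sigma_{t-1}(Q_t\phi)+\tilde\pi_t((V_t\phi)^2)$ holds by definition.
If the left side is finite, then $\Sigma_{t-1}(Q_t\phi)<\infty$ and $V_t\phi\in L^2(\tilde\pi_t)$, which is all that the induction step requires.
This proves the extension stated after \eqref{eq:closed}.

In comparison with \cite{RJ}, Lemma~\ref{lem:sampling} replaces both triangular-array theorems \cite[Propositions 9.5.7 and 9.5.12]{CMR} and the four verifications of their hypotheses.
There is also no separate conditional CLT to combine with the inherited error, because \eqref{eq:identity} treats the two sources of error together.
Even the classical weak law and CLT for i.i.d.\ variables are not assumed: the induction starts from the exact measure $\pi_0^H=\pi_0$, and they appear as the case $\mu^H=\mu$ of the lemma.
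The argument does rely on the multinomial resampling in Algorithm~\ref{alg:smc}, whereas the array method of \cite{DoucMoulines} also covers other schemes, such as residual resampling.

\end{document}
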